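# Estimation of a function in stationary noise: the price of an unknown spectral density

Claude

*Autonomous unpublished manuscript*

## 1. Statistical problem

A process $Y$ is observed on $[-T,T]$,
$$dY(t)=s(t)\,dt+dX(t).$$
The unknown function $s$ lies in a known class $\mathscr L_*$. The noise $X$ is a centred circular complex Gaussian process with stationary increments, and its spectral density $f$ is unknown.

The data are $\mathbf y[\varphi]=\int\varphi\,dY=\mathbf s[\varphi]+\mathbf x[\varphi]$, where $\varphi$ runs over the set $\mathscr D_T$ of smooth functions supported in $[-T,T]$. Our normalization is
$$\mathbf E|\mathbf x[\varphi]|^2=\int|\widehat\varphi|^2f\,d\lambda,\qquad \widehat\varphi(\lambda)=\int\varphi(t)e^{i\lambda t}dt .$$

Errors are measured in the Stepanov norm $\|s\|_{\mathscr L}^2=\sup_x\int_x^{x+1}|s|^2$. For an estimator $\widehat s_T$ with values in $\mathscr L_*$ put
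$$R(\widehat s_T,\mathscr L_*,f)=\sup_{s\in\mathscr L_*}\mathbf E_f\|\widehat s_T-s\|^2_{\mathscr L},\qquad R(T,\mathscr L_*,f)=\inf_{\widehat s_T}R(\widehat s_T,\mathscr L_*,f),$$
$$\rho(\widehat s_T,\mathscr L_*,f)=\frac{R(\widehat s_T,\mathscr L_*,f)}{R(T,\mathscr L_*,f)} .$$
The denominator is the risk of a statistician who knows $f$. So $\inf_{\widehat s_T}\sup_f\rho$ is the price of not knowing it.

Solev [1] asked for one estimator with bounded $\rho$ over a Muckenhoupt class of densities, and considered a Sobolev ellipsoid of functions with separated frequencies. We study this question for all compact solid classes of such functions, that is, classes that are preserved when the moduli of the coefficients decrease. The answer depends on the degree of convexity $r\in[0,2]$ of the class, defined in Section 2, through the exponent
$$\alpha(r)=\frac{2-r}{4-r}.$$

* For the worst $r$-convex solid class with $n$ frequencies, the price has the **exact order $(\log n)^{\alpha(r)}$** (Theorems 1 and 2). This is $(\log n)^{1/2}$ for solid classes, $(\log n)^{1/3}$ for convex solid classes, and a constant for quadratically convex ones.
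* The lower bound holds even if $f$ is known at every point up to a factor $1\pm\varepsilon$, for any fixed $\varepsilon>0$. For $r<2$ it gives a fixed subclass of a Sobolev ellipsoid whose price has order $(\log T)^{\alpha(r)}$ along a sequence $T\to\infty$ (Theorem 3).
* The price is bounded, for any number of frequencies, on compact mixed-norm classes of fixed depth. These include weighted $\ell^p$ balls and Besov bodies with arbitrary indices (Theorem 1).

One estimation rule gives all the upper bounds. It does not estimate $f$. We make no claim about its computational cost.

For known noise, the minimax risk was studied by Pinsker [4] on ellipsoids, by Donoho, Liu and MacGibbon [5] on quadratically convex sets, and by Donoho and Johnstone [6] on $\ell^p$ balls. Thresholding loses at most a factor of order $\log n$ on solid sets, but it uses the noise levels; see [7]. Neykov [8] treats all convex sets when the noise levels are equal. Work on unknown unequal variances, such as [9], typically relies on repeated observations or on regularity of the variances. Solev's later papers [2, 3] bound the minimax risk under a local Muckenhoupt condition or with prior information on $f$. We know of no earlier result showing that an arbitrarily small fixed uncertainty about $f$ can change the order of the minimax risk on a convex class.

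Constants $c,C>0$ are absolute unless their arguments are shown.

## 2. Parametric set $\mathscr L_*$

Let $\Lambda\subset\mathbb R$ be finite or countable, with distinct points at distance at least $\kappa>0$. We consider functions
$$s(t)=\sum_{u\in\Lambda}\theta_ue^{iut},\qquad \|\theta\|^2=\sum_u|\theta_u|^2<\infty .$$
By Ingham's theorem [10], the exponentials form a Riesz sequence in $L^2$ on any interval of length $4\pi/\kappa$, with bounds depending only on $\kappa$. In particular,
$$c(\kappa)\|\theta\|^2\le\|s\|_{\mathscr L}^2\le C(\kappa)\|\theta\|^2. \tag{1}$$

Products, moduli, powers, minima ($\wedge$) and inequalities of vectors are taken coordinatewise. A set $\Theta$ is *solid* if $\theta\in\Theta$ and $|\theta'|\le|\theta|$ imply $\theta'\in\Theta$. Throughout, $\mathscr L_*$ consists of the functions whose coefficients lie in a compact solid set $\Theta\subset\ell^2(\Lambda)$ containing a nonzero point.

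For $0<r\le2$, the set $\Theta$ is *$r$-convex* if $\{|\theta|^r:\theta\in\Theta\}$ is convex. Every solid set is called $0$-convex. The case $r=1$ is ordinary convexity, and $r=2$ is the quadratic convexity of [5].

Mixed-norm classes are defined by induction. A set of *depth* $0$ is a closed disc centred at zero, in one coordinate. A set has *depth at most $d$* if, for some partition of the coordinates into blocks $\Lambda_j$,
$$\Theta=\Big\{\theta:\ \sum_j\Phi_j(\theta|_{\Lambda_j})\le1\Big\}. \tag{2}$$
Here $\Phi_j$ takes values in $[0,\infty]$ and $\Phi_j(0)=0$. Each set $\Theta_j(b)=\{\Phi_j\le b\}$, $0\le b\le1$, must be compact, solid and of depth at most $d-1$. Weighted $\ell^p$ balls, $0<p\le\infty$, have depth at most one. Besov bodies and bounded group-sparse sets have depth at most two.

We compare the problem with the sequence model
$$y=\theta+\sigma g,\qquad\theta\in\Theta .$$
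Here $\sigma_u>0$, and the $g_u$ are independent standard complex Gaussian variables, so $\mathbf P(|g_u|\ge a)=e^{-a^2}$. Let $M(\Theta,\sigma)$ be the minimax risk for the loss $\|\widehat\theta-\theta\|^2$, over all $\ell^2$-valued estimators. Randomization does not reduce it. We use four standard facts.

**(M1)** $M$ increases with $\Theta$ and with $\sigma$. For $b\ge1$ we have $M(\Theta,b\sigma)=b^2M(\Theta/b,\sigma)\le b^2M(\Theta,\sigma)$.

**(M2)** $M$ is additive on finite products of finite-dimensional compact sets. This follows by taking products of least favourable priors.

**(M3)** $H:=\sup_{\theta\in\Theta}\||\theta|\wedge\sigma\|^2\le CM(\Theta,\sigma)$. This is the hyperrectangle bound [5], obtained by giving the coordinates of $|\theta|\wedge\sigma$ independent random signs.

**(M4)** In finite dimension, the likelihood ratio $L_\theta=d\mathbf P_\theta/d\mathbf P_0$ satisfies $\mathbf E_\theta L_{\theta'}=\exp(2\,\mathrm{Re}\langle\theta/\sigma,\theta'/\sigma\rangle)$.

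## 3. Class $\mathscr K$ of spectral densities

Write $f(I)=\int_If$. The class $\mathscr K(K)$ consists of the densities with
$$f(I)\cdot(1/f)(I)\le K|I|^2\quad\text{for every interval }I .$$
For $I\subset I'$, the Cauchy–Schwarz inequality gives $|I|^2\le f(I)\,(1/f)(I')$. Hence
$$f(I')\le K(|I'|/|I|)^2f(I), \tag{3}$$
and the same holds for $1/f$.

From now on $T\ge4\pi/\kappa$. The noise levels associated with $f$ are
$$\sigma_u^2=f(I_u),\qquad I_u=[u-1/T,\,u+1/T].$$

Fix a real even Schwartz function $k$ with $\int k(\lambda)e^{i\lambda t}d\lambda=1$ for $|t|\le2$, and put $k_u(\lambda)=Tk(T(\lambda-u))$. For $\varphi\in\mathscr D_T$,
$$\int\widehat\varphi\,k_u=\widehat\varphi(u),\qquad\int|\widehat\varphi|^2k_u=|\widehat\varphi(u)|^2. \tag{4}$$

The following reduction uses a smoothed version of the conjugate system of [1].

**Proposition 1.** *There are $\varphi_u\in\mathscr D_T$, depending only on $\Lambda$ and $T$, such that $\mathbf y[\varphi_u]=\theta_u+\xi_u$ with $\xi_u=\mathbf x[\varphi_u]$. For every $f\in\mathscr K(K)$,*
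$$\operatorname{Cov}\xi\le C(\kappa,K)\operatorname{diag}(\sigma_u^2), \tag{5}$$
$$c(\kappa,K)M(\Theta,\sigma)\le R(T,\mathscr L_*,f)\le C(\kappa,K)M(\Theta,\sigma). \tag{6}$$

*Proof.* Let $w_u(\lambda)=(1+T|\lambda-u|)^{-3}$. Then $\sum_uw_u\le C$. Applying (3) to the dyadic dilations of $I_u$ gives
$$\int w_uf\le CK\sigma_u^2,\qquad\int w_u/f\le CK^2T^{-2}\sigma_u^{-2}.$$

Ingham's theorem provides functions $\psi_u$ supported in $[-2\pi/\kappa,2\pi/\kappa]$ with $\|\psi_u\|_{L^1}\le C(\kappa)$ and $\widehat\psi_u(v)=\delta_{uv}$ for $v\in\Lambda$. Take a smooth $\chi$ supported in $[-1,1]$ with $\int\chi=1$, and define
$$\widehat\varphi_u(\lambda)=\widehat\psi_u(\lambda)\,\widehat\chi\big(T(\lambda-u)/2\big).$$
Then $\varphi_u\in\mathscr D_T$, $\mathbf s[\varphi_u]=\theta_u$ and $|\widehat\varphi_u|\le C(\kappa)w_u$. Therefore $|\sum b_u\widehat\varphi_u|^2\le C(\kappa)\sum|b_u|^2w_u$, which gives (5).

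A statistician who knows $f$ can add independent noise to $\xi$ so that (5) becomes an equality. Projecting an estimator on $\Theta$ at most doubles its error. Together with (1) and (M1), this proves the upper bound in (6).

For $\varphi\in\mathscr D_T$, formula (4) and the Cauchy–Schwarz inequality give
$$\sigma_u^2|\widehat\varphi(u)|^2\le CK^2\int|\widehat\varphi|^2fw_u .$$
Summing over $u$, we get $b^2\sum\sigma_u^2|\widehat\varphi(u)|^2\le\mathbf E|\mathbf x[\varphi]|^2$ with $b=c/K$. So the data have the law of
$$\sum_u(\theta_u+b\sigma_ug_u)\widehat\varphi(u)+\mathbf x'[\varphi],\qquad\varphi\in\mathscr D_T,$$
where $\mathbf x'$ is an independent Gaussian process. This is a randomization of the sequence model with levels $b\sigma$. The lower bound in (6) follows from (1) and (M1). ∎

## 4. Suboptimal estimator

We start from the scalar example of [1]: $y=\theta+\xi$ with $|\theta|\le\tau$. Clipping $y$ to the disc gives an error at most $|\xi|\wedge2\tau$, whatever the noise level. The clipped value minimizes $|y-\theta|\wedge\tau$ over the disc.

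For a general $\Theta$ we replace $|x|\wedge\tau$ by
$$N(x)=\sup_{\theta\in\Theta}\big\||\theta|\wedge|x|\big\|,\qquad x\in\mathbb C^\Lambda .$$
On constant vectors, this is the modulus used in optimal recovery over solid sets [7]. The function $N$ increases with $|x|$ and is subadditive. It satisfies $N(x)\le\|x\|$, and $N(bx)\le bN(x)$ for $b\ge1$.

With $y_u=\mathbf y[\varphi_u]$, define
$$\theta^*\in\operatorname*{arg\,min}_{\theta\in\Theta}N(y-\theta),\qquad s_T^*(t)=\sum_u\theta^*_ue^{iut}. \tag{7}$$
The criterion is measurable in $y$ and continuous on the compact set $\Theta$, so a measurable minimizer exists. Put
$$V(\Theta,\sigma)=\mathbf E\,N(\sigma g)^2 .$$

**Proposition 2.** *For $f\in\mathscr K(K)$ we have $\rho(s_T^*,\mathscr L_*,f)\le C(\kappa,K)\,V(\Theta,\sigma)/M(\Theta,\sigma)$.*

*Proof.* Let $\Delta=\theta^*-\theta$. Since $|\Delta|\le|\theta^*|+|\theta|$, we have $|\Delta|\le|\theta^*|\wedge|\Delta|+|\theta|\wedge|\Delta|$. Hence
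$$\|\Delta\|\le2N(\Delta)\le2N(y-\theta^*)+2N(\xi)\le4N(\xi).$$
By (5) there is an independent Gaussian vector $\xi'$ such that both $\xi+\xi'$ and $\xi-\xi'$ have the law of $b\sigma g$, where $b=C(\kappa,K)\ge1$. Then $N(\xi)\le N(2\xi)\le N(\xi+\xi')+N(\xi-\xi')$, so $\mathbf EN(\xi)^2\le4b^2V$. Apply (1) and (6). ∎

It remains to compare $V$ with $M$. Below, $h=h(g)$ is a measurable maximizer in the definition of $N(\sigma g)$:
$$h\in\Theta,\qquad0\le h\le\sigma|g|,\qquad\|h\|=N(\sigma g).$$
For $S\subset\Lambda$ write $w(S)=\sum_{u\in S}\sigma_u^2$.

The next statement lets us treat together noise levels whose ratio is exponentially large in the squared amplitude. Its proof adapts the Bayesian proof of the spread lemma by Mossel, Niles-Weed, Sun and Zadik [11].

**Proposition 3.** *Let $a\ge4$, and let $\Lambda'\subset\Lambda$ be a finite set on which $\max\sigma_u^2/\min\sigma_u^2\le e^{a^2/8}$. Let $S\subset\Lambda'$ be a random set such that $a\sigma\mathbf 1_S\in\Theta$ and $\mathbf P(E\subset S)\le e^{-a^2|E|}$ for all $E$. Then*
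$$a^2\,\mathbf E\,w(S)\le64\,M(\Theta,\sigma).$$

*Proof.* Put $p=e^{-a^2}$. Let $S_0$ be empty with probability $1/2$ and distributed as $S$ otherwise. Use the prior $\theta=\frac a2\sigma\mathbf 1_{S_0}$. Given $y$, draw $S_1$ from the posterior, independently of $S_0$. The Bayes risk equals $\frac12\cdot\frac{a^2}4\,\mathbf Ew(S_0\triangle S_1)$.

Because of the atom at the empty set, the posterior probability of a family $\mathscr B$ of nonempty sets is at most $\sum_{E\in\mathscr B}\mathbf P(S=E)L_{a\sigma\mathbf 1_E/2}(y)$. Given $S_0$, each of these likelihood ratios has mean $p^{-|S_0\cap E|/2}$, by (M4). Therefore
$$\mathbf P\big(|S_0\cap S_1|>p^{1/4}|S_0|\ \big|\ S_0\big)\le\sum_{j>p^{1/4}|S_0|}\binom{|S_0|}jp^{j}p^{-j/2}\le\sum_{j\ge1}(ep^{1/4})^j\le\frac12 .$$
Outside this event, $w(S_0\cap S_1)\le p^{1/4}e^{a^2/8}w(S_0)\le w(S_0)/2$. Hence
$$\mathbf Ew(S_0\triangle S_1)\ge\mathbf Ew(S_0)/4=\mathbf Ew(S)/8 .\qquad∎$$

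**Proposition 4.** *Let $\sigma$ be arbitrary. If $\Theta$ is $2$-convex, then $V\le CM$. If $\Theta$ is $r$-convex with $0\le r<2$, and $|\Lambda|\le n$ with $n\ge2$, then*
$$V(\Theta,\sigma)\le C(r)(\log n)^{\alpha(r)}M(\Theta,\sigma).$$

*Proof.* If $r=2$, the vector $(\mathbf Eh^2)^{1/2}$ lies in $\Theta$ and is at most $\sigma$. Thus $V\le H$, and (M3) applies.

Let $r<2$. For $a=1,2,4,\dots$ put
$$S_a=\{u:a\sigma_u\le h_u<2a\sigma_u\},\qquad V_a=a^2\mathbf Ew(S_a).$$
Then $V\le H+4\sum_aV_a$. Also $a\sigma\mathbf 1_{S_a}\in\Theta$ and $S_a\subset\{u:|g_u|\ge a\}$. We bound $V_a$ in two ways.

First, take $m=\lfloor a^r\rfloor$ independent copies of $S_a$, and let $U$ be their union. Averaging $r$-th powers and using solidity gives $\sigma\mathbf 1_U\in\Theta$. For $r=0$ we have $m=1$, and solidity alone suffices. Hence $w(U)\le H$. Since $m\mathbf P(u\in S_a)\le a^2e^{-a^2}\le1$, we have $\mathbf P(u\in U)\ge\frac m2\mathbf P(u\in S_a)$. It follows that
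$$V_a\le4a^{2-r}H. \tag{8}$$

Second, let $a\ge4$. Every $u$ that can belong to $S_a$ has $\sigma_u^2\le H$. If $a^2>2\log n$, this gives
$$V_a\le a^2e^{-a^2}nH\le a^2e^{-a^2/2}H.$$
If $a^2\le2\log n$, the coordinates with $\sigma_u^2\le H/n$ contribute at most $a^2e^{-a^2}H$. The others fall into at most $1+8a^{-2}\log n$ groups, and Proposition 3 applies to each group. In both cases (M3) yields
$$V_a\le Ca^{-2}(\log n)\,M. \tag{9}$$

Use (8) for $a\le\max\{4,(\log n)^{1/(4-r)}\}$ and (9) for larger $a$. Both sums are geometric and have the required order. ∎

**Proposition 5.** *If $\Theta$ has depth at most $d$, then $V(\Theta,\sigma)\le C\,64^d\,M(\Theta,\sigma)$ for every $\sigma$.*

*Proof.* Sections by finite sets of coordinates have depth at most $d$, and their functions $N$ increase to that of $\Theta$. So we may assume that $\Lambda$ is finite. The case $d=0$ is contained in Proposition 4. It suffices to show that if $V\le C_{d-1}M$ for all the sets $\Theta_j(b)$ in (2), then $V\le(64C_{d-1}+C)M$ for $\Theta$. We omit $\sigma$ from the notation.

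Let $h_j=h|_{\Lambda_j}$ and $b_j=\Phi_j(h_j)$, so that $\sum b_j\le1$. Call block $j$ *ordinary* if $\|h_j\|^2\le64V(\Theta_j(b_j))$. For every outcome, $\prod_j\Theta_j(b_j)\subset\Theta$. By (M2), the ordinary blocks contribute at most $64C_{d-1}M(\Theta)$ to $\|h\|^2$.

For $a\in2^{\mathbb Z}$, let $E_{ja}$ be the event that block $j$ is not ordinary and $a<\|h_j\|\le2a$. Let $p_{ja}$ be its probability. We must prove
$$\sum_{j,a}a^2p_{ja}\le CM(\Theta). \tag{10}$$

*A hard alternative for each pair.* Fix a pair with $p=p_{ja}>0$. Let $b_{ja}$ be a median of $b_j$ given $E_{ja}$. Then $p\,b_{ja}\le2\mathbf E[b_j;E_{ja}]$, and so
$$\sum_{j,a}p_{ja}b_{ja}\le2. \tag{11}$$
Let $N'$ be the function $N$ of the set $\Theta_j(b_{ja})$. The part of $E_{ja}$ where $b_j\le b_{ja}$ shows that $\mathbf P(N'(\sigma g)>a)\ge p/2$. The part where $b_j\ge b_{ja}$ shows that $V(\Theta_j(b_{ja}))<a^2/16$. Hence $\mathbf P(N'(\sigma g)\le a/2)\ge3/4$.

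For two sets at Euclidean distance $D$, the product of their probabilities under $g$ is at most $e^{-D^2/2}$ (Maurey [12]). Hence there are $x,x'$ with
$$N'(\sigma x)>a,\qquad N'(\sigma x')\le a/2,\qquad\|x-x'\|^2\le2\log(3/p).$$
By subadditivity, $N'(\sigma(x-x'))>a/2$. Shrinking a vector that attains this value, we find $z_{ja}\in\Theta_j(b_{ja})$ with
$$\|z_{ja}\|=a/4,\qquad\|z_{ja}/\sigma\|^2\le\tfrac12\log(3/p).$$

Fix the parameters in the other blocks. Let $\mathbf P_0$ and $\mathbf P_{ja}$ be the laws of $y$ when block $j$ equals $0$ and $z_{ja}$, respectively. By (M4) and the Cauchy–Schwarz inequality, $\mathbf P_{ja}(A)^2\le(3/p)\mathbf P_0(A)$ for every event $A$. Consequently
$$\mathbf P_0(A)+p\,\mathbf P_{ja}(A^c)\ge p/12. \tag{12}$$

*The prior.* As in randomized rounding for knapsack constraints [13], split the pairs into those with $b_{ja}\le1/2$ and those with $b_{ja}>1/2$. Fix one of the two families. Independently for each $j$, set block $j$ equal to $z_{ja}$ with probability $p_{ja}/8$, for $(j,a)$ in the family, and to zero otherwise.

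For the first family, let $G_j$ be the event that $\sum_{i\ne j}\Phi_i\le1/2$. For the second, let $G_j$ be the event that all other blocks vanish. In both cases (11) gives $\mathbf P(G_j)\ge1/2$. The event $G_j$ is independent of block $j$, and it implies $\theta\in\Theta$. So the maximal risk of any estimator $\delta$ is at least $\sum_j\mathbf E[\|\delta_j-\theta_j\|^2;G_j]$.

Put $A_a=\{\|\delta_j\|>a/8\}$. Then $\|\delta_j\|^2\ge\frac34\sum_a(a/8)^2\mathbf 1_{A_a}$, while $\|\delta_j-z_{ja}\|\ge a/8$ outside $A_a$. Block $j$ vanishes with probability at least $7/8$. Given the other blocks, the expected loss in block $j$ is therefore at least
$$c\sum_aa^2\big(\mathbf P_0(A_a)+p_{ja}\mathbf P_{ja}(A_a^c)\big),$$
where the sum runs over the family. Apply (12), and sum over $j$ and over the two families. This proves (10). ∎

Propositions 2, 4 and 5 give the first main result.

**Theorem 1.** *Let $\Theta$ be compact and solid, and let $T\ge4\pi/\kappa$. The estimator (7) does not depend on $f$ or $K$, and it satisfies the following for every $f\in\mathscr K(K)$.*

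1. *If $\Theta$ is $r$-convex and $|\Lambda|\le n$, $n\ge2$, then $\rho(s_T^*,\mathscr L_*,f)\le C(\kappa,K,r)(\log n)^{\alpha(r)}$.*
2. *If $\Theta$ is $2$-convex, then $\rho(s_T^*,\mathscr L_*,f)\le C(\kappa,K)$.*
3. *If $\Theta$ has depth at most $d$, then $\rho(s_T^*,\mathscr L_*,f)\le C(\kappa,K)\,64^d$.*

*In parts 2 and 3 the set $\Lambda$ may be infinite.*

## 5. Hidden signal

We now show that part 1 cannot be improved. The first step is an exact identity: a rare signal of large amplitude can be imitated by noise with small random variances. The phenomenon is related to Tikhonov's non-uniqueness example for the heat equation [14]. The proof uses a multiplier of the kind found in heat control theory [15].

**Proposition 6.** *For every $\tau\ge1$ there are an integer $\ell\le e^{C\tau^2}$ and random vectors $(\eta,v)\in\mathbb C^\ell\times[0,1]^\ell$ and $v'\in[0,1]^\ell$ such that:*

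* *$\eta$ is either zero or has exactly one nonzero coordinate, of modulus $\tau$;*
* *$\mathbf P(\eta\ne0)\ge1/2$;*
* *for $g$ independent of these vectors, $\eta+\sqrt v\,g$ and $\sqrt{v'}\,g$ have the same law.*

*Proof.* Let $n_0=\lceil81\tau^2\rceil$. Let $W$ be the sum of independent variables uniform on $[0,n_0/j^2]$, $j>n_0$. Then $0\le W\le1$. Put $P(z)=\mathbf Ee^{-zW}$.

For real $\omega$, the $j$-th factor of $P(i\omega)$ has modulus at most $\min\{1,2j^2/(n_0|\omega|)\}$. This is below $1/e$ when $j\le\sqrt{n_0|\omega|}/3$. Therefore
$$|P(i\omega)|\le\exp\big(n_0+1-3\tau\sqrt{|\omega|}\big).$$

The entire function $F(z)=\sum_{j\ge0}(-\tau^2z)^j/(j!)^2$ satisfies $|F(z)|\le e^{2\tau\sqrt{|z|}}$. Thus $e^{z/2}F(z)P(z)$ has exponential type at most $1/2$, and its modulus at $z=i\omega$ is at most $e^{n_0+1-\sqrt{|\omega|}}$. By the Paley–Wiener theorem,
$$F(z)P(z)=\int_0^1\psi(v)e^{-zv}dv,\qquad\int_0^1\psi=1,\qquad\int_0^1\psi^2\le e^{2n_0+2}.$$
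The function $\psi$ is real because $FP$ is real on the real axis.

Write $\gamma_v$ for the law of $\sqrt v\,g$, in any dimension. In one complex dimension, its characteristic function at $x$ is $e^{-zv}$ with $z=|x|^2/4$. For an independent uniform phase $\phi$, the characteristic function of $\tau e^{i\phi}$ is $F(z)$. So $\tau e^{i\phi}+\sqrt W g$ has the law $\int_0^1\psi(v)\gamma_v\,dv$.

It remains to remove the negative part of this mixture. Take $\ell=\lceil e^{2n_0+2}\rceil$. Choose one of $\ell$ coordinates uniformly, and give it mean $\tau e^{i\phi}$ and variance $W$. Give the other coordinates mean zero and independent variances uniform on $[0,1]$. The resulting observation has the law
$$Q=\int_{[0,1]^\ell}Z(v)\gamma_v\,dv,\qquad Z(v)=\frac1\ell\sum_{b=1}^\ell\psi(v_b).$$
The function $Z$ has mean $1$ and variance at most $1$ on the cube. Hence $\zeta:=\int Z^-\le\int|Z-1|\le1$. We have the identity of probability measures
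$$\frac1{1+\zeta}\Big(Q+\int Z^-\gamma_v\,dv\Big)=\frac1{1+\zeta}\int Z^+\gamma_v\,dv .$$
The left side defines $(\eta,v)$, with $\eta=0$ in the second term. The right side defines $v'$. Finally, $\mathbf P(\eta\ne0)=1/(1+\zeta)\ge1/2$. ∎

Next we build a class with $J$ levels, each of energy at most one. The region occupied by the signal at each level encodes its exact support at all earlier levels. With known variances these regions can be detected, and the total error is bounded. With unknown variances, Proposition 6 hides all the levels at once.

**Proposition 7.** *Let $0\le r<2$, let $J\ge1$ be an integer, and put $\tau=J^{1/(2-r)}$. There are an integer $B$ with $2\le B\le e^{C\tau^2}$, disjoint sets $\Lambda_1,\dots,\Lambda_J$ with $|\Lambda_j|\le B^{j+1}$, and a compact solid $r$-convex set $\Theta_J$ on their union with the following properties. Put $\bar\sigma_u^2=\tau^{-2}B^{-j}$ for $u\in\Lambda_j$.*

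* *(a) $\|\theta\|^2\le J$ on $\Theta_J$.*
* *(b) There are random $(\theta,v)$ and $v'$, independent of $g$, with $\theta\in\Theta_J$, $0\le v,v'\le1$ and $\mathbf E\|\theta\|^2\ge J/2$, such that $\theta+\bar\sigma\sqrt v\,g$ and $\bar\sigma\sqrt{v'}\,g$ have the same law.*
* *(c) $M(\Theta_J,\bar\sigma)\le C(r)$.*

*Proof.* **Construction.** Take $\ell$ from Proposition 6, write $[m]=\{1,\dots,m\}$, and set
$$q=\lceil4\tau^2\rceil,\qquad B=256\,q\ell^2J,\qquad m_j=B^j,\qquad\Lambda_j=[m_j]\times[q]\times[\ell].$$
The sets $\Lambda_j$ are regarded as disjoint. Since $J\le\tau^2$, we have $B\le e^{C\tau^2}$.

A *path* is a sequence $\omega=(b^1,\dots,b^J)$ with $b^j\in[\ell]^{m_j}$. Its *node of level $j$*, for $1\le j\le J$, is the prefix $(b^1,\dots,b^{j-1})$. The number of nodes of level $j$ is at most
$$\exp(2B^{j-1}\ell)\le\exp\big(m_j/(128q\ell)\big). \tag{13}$$

Assign to each node $\nu$ of level $j$ a word $c_\nu\in[q]^{m_j}$, so that the words of distinct nodes agree in at most $2m_j/q$ places. Independent uniform words violate this for a given pair with probability at most $e^{-m_j/(3q)}$. By (13), such an assignment exists.

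For a node $\nu$ of level $j$ and a path $\omega$ through it, define subsets of $\Lambda_j$ by
$$U_\nu=\{(i,c_\nu(i),b):i\in[m_j],\ b\in[\ell]\},\qquad S_j(\omega)=\{(i,c_\nu(i),b^j_i):i\in[m_j]\}.$$
Thus $S_j(\omega)\subset U_\nu$ and $|S_j(\omega)|=m_j$. For $j<J$, the set $S_j(\omega)$ is determined by the node of level $j+1$. If a path $\omega'$ avoids $\nu$, then
$$|S_j(\omega')\cap U_\nu|\le m_j/(2\tau^2). \tag{14}$$

For a probability measure $\mu$ on paths and $u\in\Lambda_j$, put $\pi_u=\mu\{\omega:u\in S_j(\omega)\}$. For $r>0$ let
$$\Theta_J=\{\bar\sigma\eta:\ |\eta|\le\tau\pi^{1/r}\text{ for some }\mu\}.$$
For $r=0$, allow only point masses $\mu$ and require $|\eta|\le\tau\pi$. This set is compact, solid and $r$-convex. We have
$$\sum_{u\in\Lambda_j}\pi_u=m_j,\qquad|\eta_u|^2\le\tau^2\pi_u . \tag{15}$$
Each level therefore has energy at most one, which is (a).

**Proof of (b).** Call each set $\{(i,c)\}\times[\ell]\subset\Lambda_j$ a *cell*. We generate a path and the parameters level by level.

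Suppose the current node is $\nu$. In each cell contained in $U_\nu$, draw an independent copy of $(\eta,v)$ from Proposition 6. Let $b_i^j$ be the position of its nonzero coordinate, or $1$ if there is none. In every other cell of this level, put $\eta=0$ and draw the variances as an independent copy of $v'$.

Then $\theta=\bar\sigma\eta\in\Theta_J$, and each level has expected energy at least $1/2$. Given all earlier levels, the vectors $\eta+\sqrt v\,g$ in the cells of level $j$ are independent, and each has the law of $\sqrt{v'}g$. This conditional law does not depend on the earlier levels. So (b) holds, with $v'$ made of independent copies in all the cells.

**Proof of (c).** Fix $\theta=\bar\sigma\eta\in\Theta_J$ and a corresponding $\mu$. Let $\mu(\nu)$ be the mass of the paths through $\nu$. Call $\nu$ *heavy* if $\mu(\nu)\ge\tau^{-r}$, and *light* otherwise. Each level has at most $\tau^r$ heavy nodes, and prefixes of heavy nodes are heavy.

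For $r>0$ put $D=4^{2/r}$. Then
$$\pi_u\le4\tau^{-r}\quad\Longrightarrow\quad|\eta_u|^2\le D\tau^r\pi_u . \tag{16}$$
For $r=0$ put $D=1$. In that case light nodes have mass zero, and (16) will be used only where $\pi_u=0$.

*Step 1: light nodes carry little energy.* For $\nu$ of level $j$, put $e_\nu=m_j^{-1}\sum_{u\in U_\nu}|\eta_u|^2$. Let $\nu$ be light. Write $\pi=\pi'+\pi''$, where $\pi'$ counts the paths through $\nu$.

The points with $\pi_u'\ge\pi_u''$ contribute at most $2D\tau^r\mu(\nu)\le2D$ to $e_\nu$, by (16). At the other points $|\eta_u|^2\le2\tau^2\pi''_u$, so they contribute at most $1$, by (14). Hence $e_\nu\le3D$.

*Step 2: detection.* Let $Z_\nu$ be the norm of $y/\bar\sigma$ restricted to $U_\nu$. Then $\mathbf EZ_\nu^2=m_j(\ell+e_\nu)$. Call $\nu$ *detected* if $Z_\nu^2>m_j(\ell+6D)$. Let $G$ be the event that no node with $e_\nu\le3D$ is detected and every node with $e_\nu\ge9D$ is detected.

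For such nodes, $(\mathbf EZ_\nu^2)^{1/2}$ lies on the correct side of the threshold for $Z_\nu$, at distance at least $\frac14\sqrt{m_j/\ell}$. Gaussian concentration gives
$$|\mathbf EZ_\nu-(\mathbf EZ_\nu^2)^{1/2}|\le1,\qquad\mathbf P(|Z_\nu-\mathbf EZ_\nu|\ge x)\le2e^{-x^2}.$$
So each decision is wrong with probability at most $2e^{-m_j/(64\ell)}$. By (13),
$$\mathbf P(G^c)\le\sum_j2e^{-m_j/(128\ell)}\le2Je^{-2J}\le1/J .$$

*Step 3: the estimator.* Let $\mathscr T$ consist of the detected nodes and their prefixes. Each node of $\mathscr T$ of level $j+1\ge2$ determines a set $S_j$. Keep $y$ on the union of these sets, set the other coordinates to zero, and project on the ball of radius $\sqrt J$. The projection does not increase the error. The event $G^c$ contributes at most $4$ to the risk.

On $G$, all nodes of $\mathscr T$ are heavy, by Step 1. The kept coordinates then lie in a nonrandom set with at most $\tau^rm_j$ points at level $j$. They contribute at most $J\tau^{r-2}=1$ to the risk.

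*Step 4: the discarded coordinates.* Work on $G$ and fix a level $j$. A heavy node outside $\mathscr T$ has $e_\nu<9D$. So the regions $U_\nu$ of these nodes contribute at most $9D\tau^rm_j$ to $\sum|\eta_u|^2$.

At every other discarded point, $\pi_u=\pi_u^{(1)}+\pi_u^{(2)}$. Here $\pi^{(1)}$ counts the paths whose node of level $j$ is light, and $\pi^{(2)}$ counts the paths whose last node in $\mathscr T$ has level $j$. Let $\beta_j$ be the mass of the latter paths. Then $\sum_j\beta_j\le1$. There are three cases.

* The points with $\pi^{(2)}_u\ge\pi^{(1)}_u$ contribute at most $2\tau^2m_j\beta_j$, by (15).
* The points with $\pi_u^{(2)}<\pi_u^{(1)}\le2\tau^{-r}$ contribute at most $D\tau^rm_j$, by (16).
* At the remaining points, $\pi_u^{(1)}>2\tau^{-r}$ and $|\eta_u|^2\le2\tau^2\pi_u^{(1)}$. Split $\pi_u^{(1)}=\sum_\nu x_\nu(u)$ according to the light node of the path. Since $x_\nu(u)<\tau^{-r}$,
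$$\sum_{\nu\ne\nu'}x_\nu(u)x_{\nu'}(u)\ge\pi_u^{(1)}\big(\pi_u^{(1)}-\tau^{-r}\big)\ge\tau^{-r}\pi_u^{(1)} .$$
By (14), the sum of the left side over $u$ is at most $m_j/(2\tau^2)$. These points therefore contribute at most $\tau^rm_j$.

Multiply by $\bar\sigma_u^2=1/(\tau^2m_j)$ and sum over $j$. The discarded energy is at most
$$(10D+1)J\tau^{r-2}+2\sum_j\beta_j\le10D+3 .$$
This proves (c). ∎

## 6. Price of the unknown spectral density

We return to continuous time, with integer frequencies. Let $f_0(\lambda)=(1+|\lambda|)^{1/2}$. For $0<\varepsilon\le1/2$ put
$$\mathscr K_\varepsilon=\{f:\ (1-\varepsilon)f_0\le f\le(1+\varepsilon)f_0\}.$$
The function $f_0$ is a Muckenhoupt weight, so $\mathscr K_\varepsilon\subset\mathscr K(K_0)$ for an absolute constant $K_0$.

**Theorem 2.** *Let $0\le r\le2$, $n\ge2$, $\Lambda=\{1,\dots,n\}$, $T\ge4\pi$ and $0<\varepsilon\le1/2$. There is a compact solid $r$-convex set $\Theta$ such that*
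$$\inf_{\widehat s_T}\ \sup_{f\in\mathscr K_\varepsilon}\rho(\widehat s_T,\mathscr L_*,f)\ge c(r)\,\varepsilon\,(\log n)^{\alpha(r)} .$$

*Proof.* Since $\rho\ge1$, we may assume that $r<2$ and that $n$ is large in terms of $r$. In Proposition 7 put $L=B^{3J+1}$. Then
$$\log L\le CJ\tau^2=CJ^{1/\alpha(r)}. \tag{17}$$
So we can choose $J\ge c(r)(\log n)^{\alpha(r)}$ with $L\le n$.

Identify $\Lambda_j$ with a set of integers in $[LB^{-2j},2LB^{-2j})$. There is room for it because $LB^{-2j}\ge B^{J+1}$. These intervals are disjoint and lie in $(L^{1/3},L]$. For a small absolute constant $c_0$, put
$$A^2=c_0\varepsilon\tau^2L^{1/2}/T,\qquad\Theta=A\Theta_J, \tag{18}$$
with zero coefficients at the unused frequencies. At the used frequencies,
$$\tfrac12c_0\varepsilon f_0(u)\le TA^2\bar\sigma_u^2\le c_0\varepsilon f_0(u). \tag{19}$$

For every $f\in\mathscr K_\varepsilon$, (19) gives $\sigma_u^2\le C\varepsilon^{-1}A^2\bar\sigma_u^2$ at these frequencies. By (6), (M1) and Proposition 7(c),
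$$R(T,\mathscr L_*,f)\le C(r)A^2/\varepsilon. \tag{20}$$

For a vector $v$ with $0\le v\le1$, define
$$f_v=f_0+\sum_uA^2\bar\sigma_u^2v_uk_u .$$
We have $f_0(u)\le f_0(\lambda)(1+|\lambda-u|)^{1/2}$. With (19) and the decay of $k$, this gives $|f_v-f_0|\le Cc_0\varepsilon f_0$. Thus $f_v\in\mathscr K_\varepsilon$ if $c_0$ is small enough.

By the second identity in (4), the data for the coefficients $A\theta$ and the density $f_v$ have the law of
$$A\sum_u\big(\theta_u+\bar\sigma_u\sqrt{v_u}\,g_u\big)\widehat\varphi(u)+\mathbf x_0[\varphi],\qquad\varphi\in\mathscr D_T .$$
Here $\mathbf x_0$ is an independent noise with spectral density $f_0$. By Proposition 7(b), the random pairs $(A\theta,f_v)$ and $(0,f_{v'})$ therefore produce exactly the same law of the data.

Let $\widehat\theta$ be the coefficient vector of any estimator. Then
$$A^2J/2\le\mathbf E\|A\theta\|^2\le2\mathbf E\|\widehat\theta-A\theta\|^2+2\mathbf E\|\widehat\theta\|^2 .$$
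The two expectations on the right are its average risks under the first and the second random pair. Hence $\sup_{f\in\mathscr K_\varepsilon}R(\widehat s_T,\mathscr L_*,f)\ge cA^2J$. Dividing by (20) gives the lower bound $c(r)\varepsilon J$. ∎

Finally we fix the class and let $T$ grow, as in [1]. For $\beta>0$ let
$$\mathscr E_\beta=\Big\{\theta:\ \sum_u|\theta_u|^2(1+|u|)^{2\beta}\le1\Big\}.$$

**Theorem 3.** *Let $0\le r<2$ and $\beta>0$.*

1. *For every separated $\Lambda$, every compact solid $r$-convex $\Theta\subset\mathscr E_\beta$ and every $f\in\mathscr K(K)$,*
$$\limsup_{T\to\infty}\ (\log T)^{-\alpha(r)}\rho(s_T^*,\mathscr L_*,f)\le C(\kappa,K,r,\beta).$$
*The same holds, with $K=K_0$, for the supremum of $\rho$ over $f\in\mathscr K_\varepsilon$.*
2. *For $\Lambda=\{1,2,\dots\}$ there is a compact solid $r$-convex $\Theta\subset\mathscr E_\beta$ such that, for every $\varepsilon\in(0,1/2]$,*
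$$\limsup_{T\to\infty}\ (\log T)^{-\alpha(r)}\inf_{\widehat s_T}\sup_{f\in\mathscr K_\varepsilon}\rho(\widehat s_T,\mathscr L_*,f)>0 .$$

*In particular, there is a convex solid class on which no estimator has a ratio that is bounded uniformly over $\mathscr K(K_0)$ for all large $T$.*

*Proof.* 1. The frequencies with $|u|>T^{2/\beta}$ carry energy at most $T^{-4}$. There are at most $1+2T^{2/\beta}/\kappa$ other frequencies. Proposition 4, applied to the section of $\Theta$ by the latter, gives for large $T$
$$V\le C(\kappa,r,\beta)(\log T)^{\alpha(r)}M+T^{-4}.$$
By (3) and (M3), $M\ge c(f,\Theta)T^{-2}$, and this constant can be taken uniform on $\mathscr K_\varepsilon$. Apply Proposition 2.

2. Choose $J_1<J_2<\cdots$ so that the corresponding numbers $L$ from the proof of Theorem 2 satisfy $L_{i+1}\ge L_i^3$. Place $\Theta_{J_i}$ on frequencies in $(L_i^{1/3},L_i]$, as in that proof. These ranges are disjoint. Put
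$$A_i=(1+L_i)^{-\beta}L_i^{-1},\qquad\Theta=\prod_iA_i\Theta_{J_i}.$$
This set is compact, solid and $r$-convex. It lies in $\mathscr E_\beta$ because $\sum_iJ_iL_i^{-2}\le\sum_iL_i^{-1}\le1$.

Define $T_i$ by (18), with $A=A_i$ and $J=J_i$. Then $T_i\to\infty$. By (17), $\log T_i\le C(\beta)J_i^{1/\alpha(r)}$.

Let $T=T_i$ and $f\in\mathscr K_\varepsilon$. In the sequence model, estimate the frequencies up to $L_{i-1}$ by the observations themselves. This costs at most $CL_{i-1}^{3/2}/T_i\le CA_i^2/\varepsilon$. Estimate the factors after the $i$-th by zero, which costs at most $\sum_{l>i}A_l^2J_l\le CA_i^2$. The $i$-th factor costs at most $C(r)A_i^2/\varepsilon$, as before. So (20) holds for the whole class, with $A=A_i$.

The class contains $A_i\Theta_{J_i}$. Hence every estimator has maximal risk at least $cA_i^2J_i$ over $f\in\mathscr K_\varepsilon$. The price at $T_i$ is therefore at least
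$$c(r)\,\varepsilon J_i\ge c(r,\beta)\,\varepsilon\,(\log T_i)^{\alpha(r)} .\qquad∎$$
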